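# Isometric Distillation of Contractive Linear Dynamical Systems: An Approximate Sz.-Nagy Dilation of Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric linear dynamical system (LDS) can be made diagonal by an isometry, so its weights do not grow. We prove that every contractive LDS has this property up to error $\varepsilon$, once its state is enlarged by a factor that depends only on $\varepsilon$. For every $d\times d$ matrix with $\|A\|\le1$, there are a complex diagonal contraction $\Lambda$ of size $d\,\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ and an isometry $V$ such that $\|A^t-V^*\Lambda^tV\|\le\varepsilon$ for all $t\ge0$. The size does not depend on the sequence length, the spectral gap, or the conditioning of the eigenvectors. If the weights may grow by a factor $1+\delta$, where $\delta\ge\varepsilon$, then $d\,\delta^{-1}\mathrm{polylog}(1/\varepsilon)$ states suffice. Both bounds are optimal in the worst case up to the logarithmic factors. As consequences, the covariances of every stable stationary LDS are approximated by those of a linear number of independent scalar autoregressions, and the spectral filters can be distilled into a small complex diagonal LDS with weights of norm at most $1+\delta$. These are existence results, and we do not bound the running time of the construction.

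## 1 Introduction

Many efficient sequence models are built from the linear dynamical system
$$x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t .$$
Inference is cheapest when $A$ is diagonal, since each coordinate of the state is then updated separately. This motivates distillation: one trains in a convenient representation and then converts the model to diagonal form [1, 5].

Shah, Fortgang, Druchyna and Hazan [1] give such a conversion, SpectraLDS, for spectral filtering models [2, 3] and for symmetric systems. Their guarantee contains the norm $\lambda_{\max}$ of the conversion matrix, which can be exponentially large. They observe experimentally that it falls as states are added. Bounding it in this overparameterized regime is still listed as an open direction in [4].

This observation raises a general question: **how many extra states remove all growth of the weights when an LDS is made diagonal?** For symmetric $A$, the spectral theorem says that none are needed. For other matrices, the eigenvectors can be arbitrarily ill-conditioned. Classical dilation theory avoids any growth for a contraction, but it uses $d(L+1)$ states to cover $L$ steps [13]. That is as large as a cache of the whole input.

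We show that the necessary enlargement is a factor of about $1/\varepsilon$, for all times at once and in every dimension.

### 1.1 Our Contribution

Throughout, diagonal systems may have complex eigenvalues.

- Theorem 1 shows that every $d\times d$ contraction is, up to error $\varepsilon$ on all its powers, an **isometric compression of a diagonal matrix of size $\widetilde O(d/\varepsilon)$**. Allowing the weights to grow by $1+\delta$ gives size $d\,\delta^{-1}\mathrm{polylog}(1/\varepsilon)$.
- Theorem 2 shows that $\Omega(d/\delta)$ states are necessary for small $\delta$.
- Corollary 3 distills contractive systems, including input-dependent ones whose transitions are functions of a single contraction.
- Corollary 4 approximates the covariances of any stable stationary LDS by those of independent scalar autoregressions. This uses the isometry in an essential way.
- Corollary 5 distills the spectral filters with weights of norm at most $1+\delta$. It also shows that, for large filter banks, no number of real eigenvalues in $[-1,1]$ can do so.

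## 2 Related Work

Diagonal state-space models [6, 7] are usually justified by the density of diagonalizable matrices. Rochau [8] gives a recent account of this argument on finite horizons. Density gives no control of the weights. Davies [9] conjectured a quantitative version, and Banks, Kulkarni, Mukherjee and Srivastava [10] proved it: a contraction is within $\eta$ of a matrix with eigenvector condition number at most $4d^{3/2}(1+1/\eta)$. Yu et al. [11] use such perturbations to diagonalize state-space models. These methods keep the dimension fixed, so they can be isometric only when $A$ is nearly normal.

Sz.-Nagy [12] proved that every contraction satisfies $A^t=V^*\mathcal U^tV$ for all $t\ge0$, with $V$ an isometry and $\mathcal U$ unitary. Unless $A$ is unitary, $\mathcal U$ must be infinite-dimensional. Egerváry [13] obtained a finite unitary for $t\le L$. Later finite-dimensional dilation theorems [14, 15] also fix a finite-dimensional space of test functions, and their size bounds grow with that space. We replace the unitary by a normal contraction and allow an error. To our knowledge, no isometric dilation of size $O_\varepsilon(d)$ that is accurate for all powers was known.

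Rational approximation gives expansions in geometric sequences with controlled signed coefficients [16, 18]. An isometric dilation needs more: the coefficients must be positive semidefinite, sum to the identity, and have small total rank.

Our proof borrows several ideas. Lemma 2 adapts the argument of Peller [16] and Semmes [17] for Hankel operators in small Schatten classes, using Alpert's wavelets [19]. Lemma 1 is a version of Lewis's change of density [20]. One step of Lemma 5 is Cwikel's splitting argument [21]. The matrices $(\mathrm{Id}+W_I)^{-1}$ below are a soft form of Cuculescu's stopping times [22], suggested by the Bellman functions of [23]. The central step of this paper is to use them to split a matrix density into positive pieces, and to bound the cost of those pieces by a telescoping log-determinant.

## 3 State Dimension and Weight Growth

Suppose $\|A\|\le1$ and we want $\|A^t-U^*\Lambda^tV\|\le\varepsilon$ with $\Lambda$ diagonal. The distilled system has weights $VB$ and $CU^*$, so $\|U\|\|V\|$ bounds their growth. Table 1 compares the guarantees.

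| Method | States | $\lVert U\rVert\lVert V\rVert$ | Times covered |
|---|---|---|---|
| Eigendecomposition, when it exists | $d$ | unbounded | all $t$ |
| Perturb, then diagonalize [10] | $d$ | $O(d^{3/2}L/\varepsilon)$ | $t\le L$ |
| Unitary dilation [13] | $d(L+1)$ | $1$ | $t\le L$ |
| **Theorem 1(a)** | $d\,\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ | $1$ | all $t$ |
| **Theorem 1(b)** | $d\,\delta^{-1}\mathrm{polylog}(1/\varepsilon)$ | $(1+\delta)^2$ | all $t$ |

*Table 1: Diagonal representations of a $d\times d$ contraction.*

## 4 Problem Background

### 4.1 Linear Dynamical Systems

With $x_0=0$, an LDS convolves its input with the impulse response $CA^tB$. We call it contractive if $\|A\|\le1$, and stable if its spectral radius satisfies $\rho(A)<1$. Every stable system is contractive in suitable coordinates, and the norms in our results then refer to those coordinates. For a function $f$ on the unit disk, $\|f\|_\infty$ is its supremum there.

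### 4.2 A Contraction as a Positive Density

Let $A$ be contractive and stable. Write $\mathrm e(\theta)=e^{2\pi i\theta}$ and define
$$D=(\mathrm{Id}-A^*A)^{1/2},\qquad F(\theta)=\sum_{t\ge0}DA^t\,\mathrm e(-t\theta).$$
The sum $\sum_sA^{*s}D^2A^s$ telescopes to $\mathrm{Id}$. Hence, for every polynomial $f$,
$$f(A)=\int_0^1f(\mathrm e(\theta))\,F(\theta)^*F(\theta)\,d\theta. \tag{1}$$
This is Sz.-Nagy's dilation. We want to replace the integral by a short sum $\sum_jf(\lambda_j)v_j^*v_j$, where the $v_j$ are row vectors.

Sampling (1) on a grid can cost $d$ states per point, and the grid must resolve the longest memory in the system. We instead give different directions of $\mathbb C^d$ different resolutions. The difficulty is that the appropriate directions change with both the frequency and the scale.

## 5 Algorithm and Main Result

### 5.1 A General Transformation from Contractions to Diagonal Systems

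Algorithm 1 outlines the construction. Appendix A.2 specifies each step.

> **Algorithm 1: Contraction to Diagonal LDS**
>
> 1. **Input:** a stable contraction $A$ and parameters $\varepsilon\le\delta$.
> 2. Expand $F$ in piecewise polynomial wavelets. On each dyadic interval $J$, keep the directions in the range of a projection $P_J$.
> 3. From the leaves to the root, set $W_J=\varepsilon^{-2}P_J+(1-\delta)(W_{J_1}+W_{J_2})$, where $J_1,J_2$ are the halves of $J$.
> 4. Use the increments of $(\mathrm{Id}+W_J)^{-1}$ to split $F^*F$ into rank-one polynomial pieces, almost all of whose mass is positive.
> 5. Assign a weight to each piece. Discretize it at nodes inside the disk, using more nodes for larger weights.
> 6. **Output:** the nodes as $\Lambda$ and the quadrature coefficients as $U,V$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $A\in\mathbb C^{d\times d}$ satisfy $\|A\|\le1$, and let $0<\varepsilon\le\delta\le1/2$.*

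*(a) There are $h\le c\,d\,\varepsilon^{-1}\log^c(2/\varepsilon)$, a diagonal contraction $\Lambda\in\mathbb C^{h\times h}$, and $V\in\mathbb C^{h\times d}$ with $V^*V=\mathrm{Id}$, such that for every polynomial $f$,*
$$\|f(A)-V^*f(\Lambda)V\|\le\varepsilon\|f\|_\infty .$$

*(b) There are $h\le c\,d\,\delta^{-1}\log^c(2/\varepsilon)$, a diagonal contraction $\Lambda\in\mathbb C^{h\times h}$, and $U,V\in\mathbb C^{h\times d}$ of norm at most $1+\delta$, such that for every polynomial $f$,*
$$\|f(A)-U^*f(\Lambda)V\|\le\varepsilon\|f\|_\infty .$$

*If $\rho(A)<1$, then in both parts we may take $\|\Lambda\|<1$, and the bounds hold for all bounded analytic $f$.*

Taking $f(z)=z^t$ covers all powers. The next result shows that the sizes are nearly optimal, even if only powers are required.

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ such that every $d\ge2$ admits a $d\times d$ contraction $A$ with the following property. Let $0<\delta\le\delta_0$, let $\Lambda$ be a diagonal contraction of size $h$, and let $\|U\|,\|V\|\le1+\delta$. If $\|A^t-U^*\Lambda^tV\|\le\delta$ for all $t\ge0$, then $h\ge cd/\delta$.*

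The proofs are in Appendices A.2 and A.3.

### 5.2 LDS to LDS Distillation

The matrices in Theorem 1 do not depend on $B$, $C$ or $f$. One conversion therefore serves a whole family of systems.

**Corollary 3.** *Let $\|A\|\le1$, $L\ge1$ and $0<\varepsilon\le\delta\le1/2$. There are a diagonal contraction $\Lambda$ of size $d\,\delta^{-1}\mathrm{polylog}(L/\varepsilon)$ and matrices $U,V$ of norm at most $1+\delta$ with the following property. Let the $f_t$ be polynomials, and suppose $\|f_t\|_\infty,\|B_t\|,\|C_t\|,\|u_t\|\le1$. Starting from zero, the systems*
$$x_t=f_t(A)x_{t-1}+B_tu_t,\qquad y_t=C_tx_t,$$
$$\tilde x_t=f_t(\Lambda)\tilde x_{t-1}+VB_tu_t,\qquad \tilde y_t=C_tU^*\tilde x_t$$
*satisfy $\|y_t-\tilde y_t\|\le\varepsilon$ for $t\le L$. If $\rho(A)<1$, the $f_t$ may be bounded analytic functions.*

*Proof.* We have $y_t=\sum_{s\le t}C_t(f_t\cdots f_{s+1})(A)B_su_s$. Apply Theorem 1(b) with accuracy $\varepsilon/L$ to each term. ∎

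Here $f_t,B_t,C_t$ may depend on the inputs. For example, let $M$ have its eigenvalues in the open left half-plane and satisfy $M+M^*\preceq0$. Then $A=(\mathrm{Id}+M)(\mathrm{Id}-M)^{-1}$ is a stable contraction, and $e^{\tau M}=f(A)$ for $f(z)=\exp(\tau\frac{z-1}{z+1})$. So the corollary covers a dense generator with arbitrary input-dependent step sizes $\tau\ge0$.

### 5.3 Distilling a Stationary Process

An isometry also preserves positivity, which lets us distill systems driven by noise.

**Corollary 4.** *Let $x_t=Ax_{t-1}+\xi_t$ be stationary in $\mathbb C^d$, with $\rho(A)<1$ and centered white noise $\xi_t$. Let $y_t=Cx_t$, $R_t=\mathbb E[y_ty_0^*]$ and $0<\varepsilon\le1/2$. There are $h\le d\,\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ independent stationary scalar complex AR(1) processes $z^{(j)}$ and vectors $c_j$ such that the covariances $\tilde R_t$ of $\sum_jc_jz_t^{(j)}$ satisfy $\tilde R_0=R_0$ and*
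$$|u^*(R_t-\tilde R_t)v|\le\varepsilon\,\|R_0^{1/2}u\|\,\|R_0^{1/2}v\|\qquad\text{for all }t,u,v.$$

*Proof.* The state covariance $\Sigma$ satisfies $A\Sigma A^*\preceq\Sigma$, so its range is invariant under $A$. Restrict to that range and whiten the state. Then $\|A\|\le1$ and $R_t=CA^tC^*$ for $t\ge0$. Apply Theorem 1(a). Give $z^{(j)}$ coefficient $\lambda_j$ and unit variance, and let the $c_j$ be the columns of $CV^*$. Then $\tilde R_t=CV^*\Lambda^tVC^*$, which gives both claims. Negative lags follow by taking adjoints. ∎

### 5.4 Distilling the Spectral Filters

Let $\mu_L(\alpha)=(1-\alpha)(1,\alpha,\dots,\alpha^{L-1})^\top$. The spectral filters $\phi_1,\dots,\phi_k$ are the top orthonormal eigenvectors of $Z=\int_0^1\mu_L(\alpha)\mu_L(\alpha)^\top d\alpha$. Write $g(t)=(\phi_1(t),\dots,\phi_k(t))^\top$ for $0\le t<L$.

**Corollary 5.** *Let $L\ge2$, $1\le k\le L$ and $0<\varepsilon\le\delta\le1/2$. There is a contractive complex diagonal LDS with $\mathrm{poly}(k,\log(L/\varepsilon),1/\delta)$ states such that*
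$$\|B\|,\|C\|\le1+\delta,\qquad \|C\Lambda^tB-g(t)\|\le\varepsilon\quad(0\le t<L).$$
*In contrast, if $\varepsilon\le1/(2\sqrt L)$, every diagonal LDS with eigenvalues in $[-1,1]$ and this accuracy has $\|B\|\|C\|\ge cL^{-1/2}e^{ck/\log L}$, whatever its size. Here $c>0$ is an absolute constant.*

The proof is in Appendix A.4. Overparameterization can therefore remove the large conversion weights of [1], provided the eigenvalues may leave the real line. Other separations between real and complex diagonal models appear in [24].

## 6 Conclusion and Discussion

Up to logarithmic factors, $d/\varepsilon$ states are sufficient and in the worst case necessary to diagonalize a contractive LDS isometrically for all time. The effective memory and the eigenvector conditioning play no role in this bound.

The result enlarges the state, and we have not optimized its constants or logarithmic exponents. We give no running-time bound and no experiments. Finding the exact logarithmic factor and a practical version of Algorithm 1 remain open.

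## A Appendix

### A.1 Notation and standard facts

For the lemmas of Appendix A.2, $A$ is a stable contraction and the parameters satisfy
$$\ell=\lceil\ln(1/\varepsilon)\rceil\ge2,\qquad q=2\ell,\qquad r=\frac1\ell,\qquad p=1+\frac1\ell,\qquad \varepsilon\le\delta\le\frac1{10\ell}.$$
Thus $2^{-q}\le\varepsilon$ and $\varepsilon^{-r}\le e$. We write $a\lesssim b$ if $a\le c\,\ell^cb$ for an absolute constant $c$. The constants in $O(\cdot)$ are absolute, and $c>0$ may change between lines.

For a matrix, $\|\cdot\|_a$ is the Schatten $a$-norm, or quasi-norm if $a<1$. The singular values of a matrix function $\varphi$ are the eigenvalues of $(\int\varphi\varphi^*)^{1/2}$. They are the singular values of the operator $g\mapsto\int\varphi g$, and they define the rank and Schatten norms of $\varphi$. A family of functions is treated as the direct sum of these operators. For scalar and vector functions, $\|\cdot\|$ is the $L^2$ norm.

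The letters $I,J$ denote dyadic subintervals of $\mathbb T=[0,1)$. The children of $J$ are $J_1,J_2$, and the parent of $I$ is $\hat I$. Let $\mathsf E_I$ be the orthogonal projection onto functions that are polynomials of degree less than $q$ on $I$ and vanish elsewhere. Put $\Delta_J=\mathsf E_{J_1}+\mathsf E_{J_2}-\mathsf E_J$. The projections $\mathsf E_{\mathbb T}$ and $\Delta_J$ are mutually orthogonal and sum to the identity. They act entrywise on matrix functions.

We use five standard facts.

- **(F1)** $\|M+N\|_r^r\le\|M\|_r^r+\|N\|_r^r$, since $r\le1$.
- **(F2)** If $M$ has rank at most $n$ and $0<a\le2$, then $\|M\|_a^a\le n^{1-a/2}\|M\|_2^a$.
- **(F3)** The functions $w^{1/2}$ and $w/(1+w)$ are operator monotone and operator concave on $[0,\infty)$.
- **(F4)** If $M^*M\preceq N^*N$, then $M=\Omega N$ for some $\Omega$ with $\|\Omega\|\le1$.
- **(F5)** By the Legendre expansion, the reproducing kernel of $\mathsf E_J$ at any point has norm at most $q|J|^{-1/2}$. Hence, for a matrix polynomial $\varphi$ of degree less than $q$, an interval $I\subseteq J$, and any matrix function $g$,
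$$\int_I\varphi\varphi^*\preceq q^2\frac{|I|}{|J|}\int_J\varphi\varphi^*,\qquad \|\mathsf E_Jg\|_1\le q|J|^{-1/2}\int_J\|g(\theta)\|_1\,d\theta .$$

### A.2 Analysis of Theorem 1

#### From trace bounds to operator bounds

The first lemma is what keeps our operator-norm estimates free of extra factors of $d$.

**Lemma 1.** *Let $0<a<2$ and $N>0$. Let $(\varphi_\alpha)$ be a finite family of square-integrable matrix functions with $d$ columns. Suppose that $\sum_\alpha\|\varphi_\alpha X\|_a^a\le N^{1-a/2}$ for every $X\in\mathbb C^{d\times d}$ with $\|X\|_2\le1$. Then there are orthonormal bases $(e_{\alpha i})_i$ of the output spaces and weights $w_{\alpha i}>0$ such that*
$$\sum_{\alpha,i}w_{\alpha i}^{a/(2-a)}\le2N,\qquad \sum_{\alpha,i}w_{\alpha i}^{-1}\|e_{\alpha i}^*\varphi_\alpha v\|^2\le\|v\|^2\quad\text{for all }v.$$

*Proof.* For $\Sigma\succeq0$ of trace one, put $S_\alpha=\kappa\,\mathrm{Id}+\int\varphi_\alpha\Sigma\varphi_\alpha^*$. Choose $\Sigma$ to maximize $\sum_\alpha\operatorname{tr}S_\alpha^{a/2}$, and call the maximum $\nu$. The hypothesis with $X=\Sigma^{1/2}$ gives $\nu\le(2N)^{1-a/2}$ once $\kappa>0$ is small enough.

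For a unit vector $v$, the derivative in the direction $vv^*-\Sigma$ is nonpositive. Therefore
$$\sum_\alpha\int v^*\varphi_\alpha^*S_\alpha^{a/2-1}\varphi_\alpha v\le\sum_\alpha\operatorname{tr}\big[S_\alpha^{a/2-1}(S_\alpha-\kappa\,\mathrm{Id})\big]\le\nu .$$
Let $(s_{\alpha i},e_{\alpha i})$ be the eigenpairs of $S_\alpha$, and set $w_{\alpha i}=\nu s_{\alpha i}^{1-a/2}$. The display gives the second claim. For the first, $\sum w_{\alpha i}^{a/(2-a)}=\nu^{2/(2-a)}\le2N$. ∎

#### A sparse wavelet expansion

**Lemma 2.** *If $X\in\mathbb C^{d\times d}$ and $\|X\|_2\le1$, then $\sum_I\|\Delta_IFX\|_r^r\lesssim d^{1-r/2}$.*

*Proof.* Put $x_t=DA^tX$. These matrices decay exponentially, and $\sum_t\|x_t\|_2^2\le1$.

Fix a function $\zeta$ of Gevrey class 2 that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Set $\chi(u)=\zeta(u)-\zeta(2u)$ and $\tilde\chi(u)=\zeta(u/2)-\zeta(4u)$. Then $\chi$ is supported in $[1/2,2]$, where $\tilde\chi=1$, and $\sum_{k\ge0}\chi(t/2^k)=1$ for $t\ge1$. Both Fourier transforms are $O(e^{-c\sqrt{|\xi|}})$ in the strip $|\operatorname{Im}\xi|\le1$.

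For $K=2^k$ and $0\le j<32K$, define
$$c_{kj}=K^{-1/2}\sum_t\chi(t/K)\,x_t\,\mathrm e\Big(\frac{-tj}{32K}\Big),\qquad b_k=\sum_j\|c_{kj}\|_r^r,\qquad b=\sum_{k\ge0}b_k<\infty .$$
Fourier inversion gives
$$\chi(t/K)\,x_t=\frac1{32\sqrt K}\sum_jc_{kj}\,\mathrm e\Big(\frac{tj}{32K}\Big)\qquad(0\le t<32K). \tag{2}$$
We first prove that $b\lesssim d^{1-r/2}$. For $k\ge3$, let $\mathcal S_k$ be the set of integers in $[2^{k-3},2^{k+1})$, and put
$$H_{kl}=2^{-(k+l)/4}\,(x_{s+t})_{s\in\mathcal S_k,\ t\in\mathcal S_l}.$$
The block matrix $H=(H_{kl})$ has rank at most $d$, because $x_{s+t}=(DA^s)(A^tX)$. For $l\le k$,
$$\|H_{kl}\|_2^2=\|H_{lk}\|_2^2\le2\cdot2^{-(k-l)/2}\sum_{2^{k-3}\le t<2^{k+2}}\|x_t\|_2^2 ,$$
so $\|H\|_2=O(1)$. By (F2), every submatrix $H'$ of $H$ has $\|H'\|_r^r=O(d^{1-r/2})$.

*Off-diagonal blocks.* For $l\le k$, expand $x_{s+t}$ by (2) at the levels $k-3\le i\le k+2$. Each term contributes $c_{ij}$ tensored with a scalar rank-one matrix of norm at most $2^{-(k-l)/4}$. By (F1),
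$$\|H_{kl}\|_r^r,\ \|H_{lk}\|_r^r\le2^{-r(k-l)/4}\sum_{|i-k|\le3}b_i. \tag{3}$$

*Diagonal blocks.* Let $k\ge3$ and $g_t=K^{-1/2}\chi(t/K)x_t$. Multiplying $(g_{(s+t)\bmod32K})_{0\le s,t<32K}$ on both sides by the unitary Fourier matrix gives $\bigoplus_jc_{kj}$.

Cut the former matrix into $256^2$ squares of side $K/8$. A nonzero square has entries $g_{n+s+t}$, where $0\le s,t<K/8$ and $K/4<n<2K$. Write $n$ as a sum of two integers in $[K/8,K]$. This exhibits the square as a submatrix of $H_{kk}$, multiplied entrywise by $\chi((n+s+t)/K)$.

Expand $\chi$ in its Fourier series on $[0,4]$. Each term acts by diagonal unitaries on the two sides, and the $r$th powers of the absolute values of the coefficients sum to $O(\ell^2)$. Thus (F1) gives
$$b_k\le O(\ell^2)\,\|H_{kk}\|_r^r. \tag{4}$$

*Absorption.* Restrict $H$ to the levels in one residue class modulo $m$. Its block diagonal equals this submatrix minus its off-diagonal blocks. Apply (F1) and (3), sum over the classes, and use (4). Since $b_0+b_1+b_2=O(d^{1-r/2})$ by (F2), we obtain
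$$b\le O(\ell^2)\Big(m\,d^{1-r/2}+b\sum_{n\ge1}2^{-rmn/4}\Big).$$
Take $m$ to be a large constant multiple of $\ell^2$. The coefficient of $b$ on the right is then at most $1/2$, so $b\lesssim d^{1-r/2}$.

*Passing to wavelets.* By (2), $FX=x_0+\sum_{k,j}c_{kj}\psi_{kj}$, where
$$\psi_{kj}(\theta)=\frac1{32\sqrt K}\sum_t\tilde\chi(t/K)\,\mathrm e\Big(-t\Big(\theta-\frac j{32K}\Big)\Big).$$
Let $\operatorname{dist}$ denote the distance to $j/(32K)$ modulo 1. Poisson summation gives $|\psi_{kj}(\theta)|=O(\sqrt K)\,e^{-c\sqrt{K\operatorname{dist}(\operatorname{Re}\theta)}}$ for $|\operatorname{Im}\theta|\le1/K$. It follows that
$$\|\Delta_I\psi_{kj}\|\le e^{-c\sqrt{K\operatorname{dist}(I)}}\cdot\begin{cases}O(2^{-nq}),&|I|=2^{-n}/K,\ n\ge0,\\ O(q\,2^{-n/2}),&|I|=2^n/K,\ n\ge1.\end{cases}$$
The first case is Taylor approximation on a disk of radius $1/K$. The second is (F5).

Summed over one level, the $r$th powers are $O(\ell^22^{n}2^{-nqr})=O(\ell^22^{-n})$ in the first case and $O(\ell^22^{-nr/2})$ in the second. Hence $\sum_I\|\Delta_I\psi_{kj}\|^r=O(\ell^3)$. By (F1), $\sum_I\|\Delta_IFX\|_r^r=O(\ell^3)\,b$. ∎

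Choose a finite depth at which the piecewise polynomial projection of $Fv$ is within $\varepsilon$ of $Fv$ for every unit vector $v$. From now on, intervals range over the finite tree of that depth, and $\Delta_J$ is used only at internal nodes.

Apply Lemma 1 to $(\Delta_JF)$ with $a=r$. By Lemma 2 we may take $N\lesssim d$. Let $P_J$ project onto the basis vectors at $J$ whose weights exceed $\varepsilon^2$. There are at most $2N\varepsilon^{-2r}\lesssim d$ such vectors in total. Set
$$G=\mathsf E_{\mathbb T}F+\sum_JP_J\Delta_JF,\qquad G_I=\mathsf E_IG .$$
By Lemma 1, the discarded directions contribute at most $\varepsilon^2\|v\|^2$ to $\|Fv\|^2$. Thus
$$\sum_J\operatorname{rank}P_J\lesssim d,\qquad \Delta_JG=P_J\Delta_JG,\qquad \|Gv\|\le\|v\|,\qquad \|(F-G)v\|\le2\varepsilon\|v\|. \tag{5}$$

#### Splitting the density along the tree

Put $W_I=0$ at the leaves. At internal nodes put
$$W_J=\varepsilon^{-2}P_J+(1-\delta)(W_{J_1}+W_{J_2}).$$
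Define, by functional calculus,
$$T_I=(\mathrm{Id}+W_I)^{-1},\qquad Q_I=\mathrm{Id}-T_I,\qquad Y_I=\min(W_I^{1/2},W_I^{-1/2}),$$
with $Y_I=0$ on the kernel of $W_I$. Note that $W_IT_I^2\preceq Y_I\preceq\mathrm{Id}$.

**Lemma 3.** *The matrices $W_I$ have $\lesssim d/\delta$ eigenvalues above $\varepsilon^2$ in total. Moreover, for all $v$,*
$$\sum_J\|Y_J^{1/2}G_Jv\|^2+\sum_{I\ne\mathbb T}\|Y_{\hat I}^{1/2}G_Iv\|^2\lesssim\|v\|^2. \tag{6}$$

*Proof.* By (F1),
$$\sum_I\operatorname{tr}W_I^r\le e^2\sum_J\operatorname{rank}P_J+(1-\delta)^r\sum_I\operatorname{tr}W_I^r .$$
Since $(1-\delta)^r\le1-r\delta$, the left side is $\lesssim d/\delta$. Each eigenvalue above $\varepsilon^2$ contributes at least $e^{-2}$ to it. This proves the first claim.

Let $I$ range over the descendants $j$ levels below $J$. Then $W_J\succeq(1-\delta)^j\sum_IW_I$, so (F3) gives
$$2^{-j}\sum_IY_I\preceq\Big(2^{-j}\sum_IW_I\Big)^{1/2}\preceq(3/2)^{-j/2}\,W_J^{1/2}.$$
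Consider the self-adjoint operators $\Gamma_k=\sum_{|J|=2^{-k}}Y_J^{1/2}\mathsf E_J$ on vector functions. By (F5), the last display, and $Y_J^{1/2}W_J^{1/2}Y_J^{1/2}\preceq\mathrm{Id}$,
$$\|\Gamma_{k+j}\Gamma_kg\|^2=\sum_J\sum_I\int_I\|Y_I^{1/2}Y_J^{1/2}\mathsf E_Jg\|^2\le q^2(3/2)^{-j/2}\|g\|^2 .$$
By Schur's test, the block operator $(\Gamma_k\Gamma_{k'})_{k,k'}$ has norm $O(q)$. Hence $\sum_k\|\Gamma_kg\|^2=O(q)\|g\|^2$. Taking $g=Gv$ bounds the first sum in (6). The second follows from $G_{J_1}+G_{J_2}=G_J+\Delta_JG$ and $Y_J\preceq\mathrm{Id}$. ∎

**Lemma 4.** *There are matrix polynomials $\varphi_I^\pm$ of degree less than $q$, supported on $I$, with $d$ columns and $\lesssim d/\delta$ rows in total, such that for all unit vectors $u,v$,*
$$\int_0^1\Big|u^*\Big(F^*F-\sum_I(\varphi_I^+)^*\varphi_I^++\sum_I(\varphi_I^-)^*\varphi_I^-\Big)v\Big|\lesssim\varepsilon, \tag{7}$$
$$\sum_I\|\varphi_I^-v\|^2\lesssim\delta,\qquad\sum_I\|\varphi_I^+v\|^2\lesssim1. \tag{8}$$
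*Moreover, $\varphi_{\mathbb T}^+=T_{\mathbb T}^{1/2}G_{\mathbb T}$, and for $I\ne\mathbb T$ we have $\varphi_I^+=\Omega_IQ_{\hat I}^{1/2}G_I$ with $\|\Omega_I\|\le2$.*

*Proof.* At a leaf $I$, we have $T_I=\mathrm{Id}$ and $G_I=G$ on $I$. Telescoping along each branch gives
$$G^*G=G_{\mathbb T}^*T_{\mathbb T}G_{\mathbb T}+\sum_{I\ne\mathbb T}G_I^*(T_I-T_{\hat I})G_I+\sum_J\mathcal R_J,$$
where
$$\mathcal R_J=(G_J+\Delta_JG)^*T_J(G_J+\Delta_JG)-G_J^*T_JG_J .$$
Since $P_J\preceq\varepsilon^2W_J$, we have $\|P_JT_Jz\|\le\varepsilon\|Y_J^{1/2}z\|$ for every vector $z$. Each of the three terms of $\mathcal R_J$ contains $\Delta_JG=P_J\Delta_JG$ or its adjoint. Cauchy–Schwarz and (6) therefore give $\sum_J\int|u^*\mathcal R_Jv|\lesssim\varepsilon$.

For a child $I$ of $J$, put
$$\Pi_I^-=2\delta\,W_JT_J^2,\qquad\Pi_I^+=T_I-T_J+\Pi_I^- .$$
We have $W_I\preceq(1+2\delta)W_J$, so
$$T_I\succeq(\mathrm{Id}+(1+2\delta)W_J)^{-1}\succeq T_J-\Pi_I^- .$$
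Together with $T_I\preceq\mathrm{Id}$, this shows that $0\preceq\Pi_I^\pm\preceq2Q_J$.

It remains to reduce the ranks. Let $\Pi$ be either of $\Pi_I^\pm$. Let $E$ be the spectral projection of $W_J$ for the eigenvalues above $\varepsilon^2$, and let $R$ project onto the range of $\Pi^{1/2}E$. Since $(\mathrm{Id}-R)\Pi^{1/2}E=0$,
$$0\preceq\Pi^{1/2}(\mathrm{Id}-R)\Pi^{1/2}\preceq(\mathrm{Id}-E)\,\Pi\,(\mathrm{Id}-E)\preceq2W_J(\mathrm{Id}-E)\preceq2\varepsilon Y_J .$$
Define $\varphi_I^\pm=R\,\Pi^{1/2}G_I$, written in an orthonormal basis of the range of $R$. At the root, take $\varphi_{\mathbb T}^+$ as stated and $\varphi_{\mathbb T}^-=0$.

Lemma 3 bounds the number of rows. By (6), the discarded parts contribute $\lesssim\varepsilon$ to (7). By (5), replacing $F$ by $G$ contributes at most $4\varepsilon$. This proves (7).

The first bound in (8) follows from $\Pi_I^-\preceq2\delta Y_J$ and (6). The second then follows from (7) with $u=v$. The form of $\varphi_I^+$ follows from (F4). ∎

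#### The cost of the positive pieces

Discretizing every row to relative accuracy $\delta$ would cost about $d/\delta^2$ states. The next lemma shows that most rows can be treated much more coarsely.

**Lemma 5.** *If $X\in\mathbb C^{d\times d}$ and $\|X\|_2\le1$, then $\sum_I\|\varphi_I^+X\|_p^p\lesssim d^{1-p/2}$.*

*Proof.* Put $x=GX$ and $z_I=Q_I^{1/2}\mathsf E_Ix$. The family consisting of $\mathsf E_{\mathbb T}x$ and all $\Delta_Jx$ has total rank $\lesssim d$ and 2-norm at most 1. By (F2), its $p$-norm is $\lesssim d^{1/p-1/2}$. For a child $I$ of $J$, Lemma 4 gives
$$\|\varphi_I^+X\|_p\le2\|z_J\|_p+2\|\Delta_Jx\|_p .$$
It therefore suffices to prove that $\|(z_I)_I\|_p\lesssim d^{1/p-1/2}$.

*Step 1: siblings rarely share directions.* For an internal node $J$, define
$$\Theta_J=Q_{J_1}^{1/2}Q_{J_2}^{1/2},\qquad \mathcal G=\begin{pmatrix}\mathrm{Id}&\Theta_J\\ \Theta_J^*&\mathrm{Id}\end{pmatrix},\qquad \mathcal W=\begin{pmatrix}W_{J_1}^{1/2}\\ W_{J_2}^{1/2}\end{pmatrix},\qquad \mathcal Q=\begin{pmatrix}Q_{J_1}^{1/2}\\ Q_{J_2}^{1/2}\end{pmatrix}.$$
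Let $\overline W=W_{J_1}+W_{J_2}=\mathcal W^*\mathcal W$ and $\mathcal D=(\mathrm{Id}+W_{J_1})\oplus(\mathrm{Id}+W_{J_2})$. Direct multiplication gives
$$\mathrm{Id}+\mathcal W\mathcal W^*=\mathcal D^{1/2}\mathcal G\,\mathcal D^{1/2},\qquad\mathcal Q=\mathcal D^{-1/2}\mathcal W. \tag{9}$$
The eigenvalues of $\mathcal G$ are $1\pm\sigma_i(\Theta_J)$, so $\log\det\mathcal G\le-\|\Theta_J\|_2^2$.

Write $\tau_I=\log\det(\mathrm{Id}+W_I)$. Taking determinants in (9) and using $W_J\preceq\overline W+\varepsilon^{-2}P_J$ gives
$$\|\Theta_J\|_2^2\le\tau_{J_1}+\tau_{J_2}-\tau_J+\operatorname{rank}(P_J)\log(1+\varepsilon^{-2}).$$
When summed over the tree, the $\tau$ terms telescope to $-\tau_{\mathbb T}\le0$. Hence
$$\sum_J\|\Theta_J\|_2^2\lesssim d. \tag{10}$$

*Step 2: a recursion for $z_I$.* By (9) and (F3),
$$\mathcal Q^*\mathcal G^{-1}\mathcal Q=\overline W(\mathrm{Id}+\overline W)^{-1}\preceq(1-\delta)^{-1}Q_J .$$
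By (F4), $\mathcal Q=\mathcal G^{1/2}\Omega\,Q_J^{1/2}$ with $\|\Omega\|^2\le(1-\delta)^{-1}$. Split the spectrum of $\mathcal G$ at $1+1/(10\ell)$. This gives $\mathcal Q=(K_J+M_J)Q_J^{1/2}$, where
$$\|K_J\|^2\le\kappa^2:=\frac{1+1/(10\ell)}{1-\delta},\qquad\|M_J\|\le2,\qquad\operatorname{rank}M_J\le100\,\ell^2\|\Theta_J\|_2^2 .$$
By (10), the $M_J$ have total rank $\lesssim d$. Let $K_{J,i}$ and $M_{J,i}$ denote their block rows. Then
$$z_{J_i}=(K_{J,i}z_J)\big|_{J_i}+\Xi_{J_i},\qquad \Xi_{J_i}=\big(M_{J,i}Q_J^{1/2}\mathsf E_Jx+Q_{J_i}^{1/2}\Delta_Jx\big)\big|_{J_i}. \tag{11}$$
At the root, put $\Xi_{\mathbb T}=z_{\mathbb T}$.

*Step 3: the recursion contracts.* Concavity of $S\mapsto\operatorname{tr}S^{p/2}$ gives, for every matrix function $z$,
$$\|K_{J,1}z\|_p^p+\|K_{J,2}z\|_p^p\le2^{1-p/2}\|K_Jz\|_p^p\le2^{1-p/2}\kappa^p\|z\|_p^p .$$
Propagate $\Xi_J$ down $j$ levels by first applying the matrices $K$ and only then restricting to the descendants. By (F5), the restriction multiplies the norm by at most $q2^{-j/2}$. The resulting family has $p$-norm at most
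$$q\,(2^{1/p-1}\kappa)^j\,\|\Xi_J\|_p .$$
Our choice of parameters gives $2^{1/p-1}\kappa=2^{-1/(\ell+1)}\kappa\le e^{-1/(3\ell)}$. Unroll (11) and sum over $j$ by the triangle inequality to get
$$\|(z_I)_I\|_p\le O(q\ell)\,\|(\Xi_I)_I\|_p .$$

*Step 4: the sources are small.* Fix $\lambda>0$. On $I$, write $x=x'+x''$, where $x'(\theta)$ keeps the singular values of $x(\theta)$ that are at most $\lambda|I|^{-1/2}$. All singular values of $\mathsf E_Ix'$ are at most $\lambda$. For the other part, (F5) gives
$$\sum_I\|\mathsf E_Ix''\|_1\le q\int_0^1\sum_i\sigma_i(x(\theta))\sum_{k\ge0:\ \lambda2^{k/2}<\sigma_i(x(\theta))}2^{k/2}\,d\theta=O(q/\lambda).$$
So the family $(\mathsf E_Ix)_I$ has $O(q/\lambda^2)$ singular values above $2\lambda$. Since $\lambda$ was arbitrary, its $n$th singular value is $O(\sqrt{q/n})$.

The family $(M_JQ_J^{1/2}\mathsf E_Jx)_J$ obeys the same bound and has only $\lesssim d$ nonzero singular values. As $p\le3/2$, its $p$-norm is $\lesssim d^{1/p-1/2}$. The other terms of $\Xi$ were bounded at the start of the proof. ∎

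#### Quadrature inside the disk

**Lemma 6.** *Let $I$ be a dyadic interval and $0<\gamma\le1$. There are $\lesssim1/\gamma$ nodes $\lambda_j,\lambda_j'$ in the open unit disk, points $\theta_j\in I$, weights $\omega_j>0$, and linear functionals $\mathcal L_j$ with the following properties. For all polynomials $f$, and all polynomials $P$ of degree less than $2q$,*
$$\Big|\int_If(\mathrm e(\theta))P(\theta)\,d\theta-\sum_j\omega_jP(\theta_j)f(\lambda_j)-\sum_j\mathcal L_j(P)f(\lambda_j')\Big|\lesssim\varepsilon\,\|f\|_\infty\|P\|_{L^1(I)} .$$
*With respect to $\|P\|_{L^1(I)}$, the norms of the $\mathcal L_j$ sum to $\lesssim\gamma$. The norms of the functionals $P\mapsto\omega_jP(\theta_j)$ sum to $\lesssim1$.*

*Proof.* Normalize $\|P\|_{L^1(I)}=1$. The kernel bound in (F5), with $2q$ in place of $q$, gives $\sup_I|P|=O(q^2/|I|)$. By Markov's inequality and Taylor expansion, $|P|\lesssim|I|^{-1}$ and $|P'|\lesssim|I|^{-2}$ at all complex points within $2|I|/q^2$ of $I$.

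Put $\eta=\gamma|I|/q^2$. By Cauchy's theorem, we may replace $I$ by the other three sides of the rectangle of height $\eta$ above it. Cut the top side into $\lceil q^2/\gamma\rceil$ equal segments. Cut each vertical side at the heights $2^{-n}\eta$ for $1\le n\le q$, and discard its lowest segment. This costs $\lesssim2^{-q}\|f\|_\infty$.

Apply $q$-point Gauss quadrature on every remaining segment. The concentric disk whose radius is the segment's length lies in the closed upper half-plane, where $|f(\mathrm e(z))|\le\|f\|_\infty$. The rule has positive weights and is exact below degree $2q$. Taylor approximation therefore bounds the total error by $\lesssim2^{-2q}\|f\|_\infty$.

A node $\theta_j+i\eta$ on the top side contributes $\omega_jP(\theta_j+i\eta)f(\lambda_j)$, with $\lambda_j=\mathrm e(\theta_j+i\eta)$. Keep $\omega_jP(\theta_j)f(\lambda_j)$ as the main term. The differences $\omega_j(P(\theta_j+i\eta)-P(\theta_j))$ and all terms from the vertical sides form the functionals $\mathcal L_j$. Their norms sum to $\lesssim\eta/|I|\le\gamma$. The last claim follows from $\sum_j\omega_j=|I|$. ∎

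#### Proof of Theorem 1

Apply Lemma 1 to $(\varphi_I^+)$ with $a=p$. By Lemma 5 we may take $N\lesssim d$. In the resulting bases, list the rows of these functions as $\varphi_\alpha$, with weights $w_\alpha$. Put $\gamma_\alpha=\min(1,\delta/w_\alpha)$. Then
$$\sum_\alpha\gamma_\alpha\|\varphi_\alpha v\|^2\le\delta\|v\|^2,\qquad \sum_\alpha\gamma_\alpha^{-1}\le\sum_\alpha\Big(1+(w_\alpha/\delta)^{p/(2-p)}\Big)\lesssim\frac d\delta. \tag{12}$$
The last step uses the row count of Lemma 4, together with $p/(2-p)=1+2/(\ell-1)$ and $\delta^{-2/(\ell-1)}\le e^4$.

By (1) and (7), up to an error $\lesssim\varepsilon\|f\|_\infty\|u\|\|v\|$, the number $u^*f(A)v$ is a signed sum of integrals $\int f(\mathrm e(\theta))\,\overline{\varphi u}\,\varphi v$, one for each row $\varphi$. We apply Lemma 6 to each integral, with $P=\overline{\varphi u}\,\varphi v$. For positive rows we use $\gamma=\gamma_\alpha$. For negative rows we use $\gamma=1$ and count the main terms among the functionals $\mathcal L_j$.

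Each main term of a positive row gives one state, with eigenvalue $\lambda_j$ and row vector $\sqrt{\omega_j}\,\varphi_\alpha(\theta_j)$. Collect these into $\Lambda_0$ and $V_0$.

Each functional $\mathcal L_j$ defines a sesquilinear form $(a,b)\mapsto\mathcal L_j(\bar ab)$ on polynomials of degree less than $q$. Its norm with respect to $L^2(I)$ is at most $\|\mathcal L_j\|$. Hence $\mathcal L_j(\overline{\varphi u}\,\varphi v)=(U_j'u)^*(V_j'v)$ for some $q\times d$ matrices with
$$\|U_j'v\|^2,\ \|V_j'v\|^2\le\|\mathcal L_j\|\,\|\varphi v\|^2 .$$
This gives $q$ states with eigenvalue $\lambda_j'$. Collect them, with their signs, into $\Lambda_1,U_1,V_1$.

By (8) and Cauchy–Schwarz, the quadrature errors sum to $\lesssim\varepsilon\|f\|_\infty\|u\|\|v\|$. By (8) and (12), $\|U_1\|^2,\|V_1\|^2\lesssim\delta$. So for some $M=c\,\ell^c\ge\ell$, we have used at most $Md/\delta$ states, and
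$$\|f(A)-V_0^*f(\Lambda_0)V_0-U_1^*f(\Lambda_1)V_1\|\le M\varepsilon\|f\|_\infty,\qquad\|U_1\|^2,\|V_1\|^2\le M\delta. \tag{13}$$

Let $\varepsilon_*\le\delta_*$ be the parameters in the theorem. Choose $\varepsilon=c'\varepsilon_*^2$, with the absolute constant $c'$ small enough that $M\varepsilon\le\varepsilon_*/10$. Choose $\delta=\delta_*/(10M)$. These choices satisfy the conditions of Appendix A.1, and $Md/\delta$ has the claimed order. Taking $f=1$ in (13) gives
$$\|V_0^*V_0-\mathrm{Id}\|\le\delta_*/5 .$$

For (b), set $\Lambda=\Lambda_0\oplus\Lambda_1$, $U=\binom{V_0}{U_1}$ and $V=\binom{V_0}{V_1}$. Both $\|U\|^2$ and $\|V\|^2$ are at most $1+\delta_*$.

For (a), take $\delta_*=\varepsilon_*$, $\Lambda=\Lambda_0$ and $V=V_0(V_0^*V_0)^{-1/2}$. By (13), $V_0^*f(\Lambda_0)V_0$ is within $\varepsilon_*\|f\|_\infty/5$ of $f(A)$. Since $\|V-V_0\|\le\varepsilon_*/5$, the total error is at most $\varepsilon_*\|f\|_\infty$.

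All nodes lie in the open disk. When $\rho(A)<1$, Fejér means therefore extend the bounds to all bounded analytic $f$.

Finally, for a general contraction, apply the result to $sA$ with $s\uparrow1$. Pad the matrices with zeros to a common size and pass to a convergent subsequence. The norm bounds, the isometry, and the inequality for each polynomial all persist in the limit. ∎

### A.3 Analysis of Theorem 2

Let $m=\lfloor d/2\rfloor$ and $A=\begin{pmatrix}0&0\\ \mathrm{Id}_m&0\end{pmatrix}$, with an extra zero row and column if $d$ is odd. Let $B$ be the first $m$ columns of $V$, with rows $b_j$. Let $C_0$ and $C_1$ be the first two groups of $m$ columns of $U$. The hypothesis gives
$$\|C_0^*B-\mathrm{Id}\|\le\delta,\qquad\|C_1^*\Lambda B-\mathrm{Id}\|\le\delta,\qquad\|C_0^*\Lambda^tB\|\le\delta\quad(t\ge1).$$
For a unit vector $v$, it follows that $1-2\delta\le\|\Lambda Bv\|\le\|Bv\|\le1+\delta$. Consequently,
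$$\|B^*B-\mathrm{Id}\|\le4\delta,\qquad\sum_j\|b_j\|^2(1-|\lambda_j|^2)\le6\delta m,\qquad\|B-C_0\|^2\le8\delta. \tag{14}$$

Put $s=1-\delta$ and $S(\theta)=B^*(\mathrm{Id}-s\,\mathrm e(-\theta)\Lambda)^{-1}B$. Consider the mixture of Poisson kernels
$$H(\theta)=S+S^*-B^*B=\sum_j\frac{1-s^2|\lambda_j|^2}{|1-s\lambda_j\mathrm e(-\theta)|^2}\,b_j^*b_j .$$

We first show that $H$ is close to the identity. In $S$, replace the left factor $B^*$ by $C_0^*$. The integral of $|1-s\lambda_j\mathrm e(-\theta)|^{-1}$ is $O(\log(1/\delta))$, so the integrated trace norm of the change is
$$O(\log(1/\delta))\,\|B-C_0\|_2\|B\|_2=O\big(m\sqrt\delta\log(1/\delta)\big).$$
By Parseval and Cauchy–Schwarz, the resulting function is within $m\sqrt\delta$ of $\mathrm{Id}$ in the same norm. With (14), this gives $\int\|H-\mathrm{Id}\|_1\le m/4$ once $\delta_0$ is small enough.

We next show that $H$ is close to a function of low rank. Outside the arc of length $R\delta$ centered at the argument of $\lambda_j$, the $j$th Poisson kernel has mass $O((1-s|\lambda_j|)/(R\delta))$. Truncate each kernel to its arc, and call the result $H_0$. By (14), a large enough absolute constant $R$ gives $\int\|H-H_0\|_1\le m/4$. Also $\int\operatorname{rank}H_0\le R\delta h$.

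Since $\|\mathrm{Id}-H_0(\theta)\|_1\ge m-\operatorname{rank}H_0(\theta)$, we conclude that $m-R\delta h\le m/2$. Hence $h\ge m/(2R\delta)$. ∎

### A.4 Analysis of Corollary 5

We construct a small contractive realization of the filters and then apply Theorem 1. Let $m$ be a large constant multiple of $k+\lceil\log(L/\varepsilon)\rceil$, and let $\beta=c\delta/m^2$ for a small constant $c$. If $\beta L<1$, the shift on $\mathbb C^L$ is already a realization of the required size, with weights of norm 1. So assume that $\beta L\ge1$.

*Extending the filters.* Let $\sigma_j$ be the eigenvalues of $Z$. The eigenvalue equation gives
$$g(t)=\int_0^1(1-\alpha)\alpha^t\,a(\alpha)\,d\alpha,\qquad a_j(\alpha)=\sigma_j^{-1}\langle\mu_L(\alpha),\phi_j\rangle,\qquad\int_0^1\|a\|^2\le k/\sigma_k .$$
By interlacing, $\sigma_k$ is at least the least eigenvalue of the leading $k\times k$ block of $Z$. That eigenvalue is $e^{-O(k)}$, because the coefficients of a polynomial of degree less than $k$ are at most $e^{O(k)}$ times its $L^2[0,1/2]$ norm. The formula therefore extends $g$ analytically to $\operatorname{Re}t>0$, with $\|g(t)\|\le e^m$.

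Discard $\alpha>1-2^{-4m}$ and split the remaining range dyadically in $1-\alpha$. On each piece, interpolate $\alpha\mapsto\alpha^t$ at $O(m)$ Chebyshev points. For integers $t\ge0$, this function is bounded by 1 on the unit disk, so the error is exponentially small uniformly in $t$. We obtain a combination $\tilde g$ of $O(m^2)$ decaying geometric sequences with $\|\tilde g(t)-g(t)\|\le e^{-m}$ for all integers $t\ge0$.

*Bounding the extension near $L$.* Let $v\in\mathbb R^k$ be a unit vector. On $[L/2,3L/2]$, the function $v^\top g$ is within $e^{-m}$ of its Taylor polynomial $P$ of degree $O(m)$ at $L$. By Markov's inequality, $|P|$ is at least half its maximum over $[L/2,L-1]$ at $\Omega(L/m^2)$ integers of that interval. Since $\sum_{t<L}|v^\top g(t)|^2=1$, this maximum is $O(m/\sqrt L)$. Markov's inequality and Taylor expansion extend the bound to $t\le L+L/m^2$. Thus
$$\sum_{L\le t\le L+\beta L}|v^\top\tilde g(t)|^2=O(\beta m^2)\le\delta/4 .$$

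*Cutting off the tail.* Let $u_0$ be the midpoint of $e^{-1-\beta}$ and $e^{-1}$. Define the polynomial $\psi(u)=\Pr[\mathrm{Bin}(N,u)\ge Nu_0]$, where $N$ is a large constant multiple of $m/\beta^2$. By Hoeffding's inequality and the first-moment bound,
$$\psi(u)\ge1-e^{-m}\ \text{ on }[e^{-1},1],\qquad\psi(u)^2\le4u\,e^{-4m}\ \text{ on }[0,e^{-1-\beta}].$$
Put $\hat g(t)=\psi(e^{-t/L})\tilde g(t)$. Then $\|\hat g(t)-g(t)\|\le2e^{-m}$ for $t<L$. The terms with $t>L+\beta L$ have total energy $O(Le^{-2m})$. Therefore
$$\sum_{t\ge0}\hat g(t)\hat g(t)^\top\preceq(1+\delta/2)\,\mathrm{Id}.$$

The $O(m^2N)$ geometric sequences in $\hat g$ span a subspace of $\ell_2$ that is invariant under the backward shift. Let $A$ be the shift restricted to it, so $\|A\|\le1$. Then $\hat g(t)^\top=C'A^tB'$, where $B'v=(\hat g(t)^\top v)_t$ and $C'$ evaluates a sequence at time 0. We have $\|B'\|\le1+\delta/4$ and $\|C'\|\le1$. Apply Theorem 1(b) with parameters $\varepsilon/4$ and $\delta/4$, and transpose. This proves the first claim.

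*Real eigenvalues.* Split $[-1,1]$ dyadically toward $\pm1$, down to length about $1/L$, and take Taylor polynomials with $n$ terms on each piece. This places every vector $(\alpha^t)_{t<L}$ within $O(2^{-n}\sqrt L)$ of one subspace of dimension $O(n\log L)$. With $n=\lfloor ck/\log L\rfloor$, that dimension is less than $k$. So some unit vector $\phi(t)=v^\top g(t)$, with $\|v\|=1$, is orthogonal to the subspace. For any diagonal LDS with eigenvalues in $[-1,1]$ and accuracy $\varepsilon$,
$$1=\sum_{t<L}\phi(t)\,v^\top g(t)\le\varepsilon\sqrt L+O(2^{-n}\sqrt L)\,\|B\|\|C\| .$$
Since $\varepsilon\sqrt L\le1/2$, the second claim follows. ∎
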